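# Conformal Individual Treatment Effect Estimation under Interference of Unknown Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference, weighted conformal prediction (WCP) of counterfactual outcomes can be repaired if the network is known and sparse, or if the spillover effects have a known bound. We ask what is possible with neither. We assume that each outcome is a polynomial of degree at most $\beta$ in the treatments of the other $N-1$ units. The network may be unknown and complete, and the coefficients may be heterogeneous and arbitrarily large. For fixed $\beta$, we show that multiplying the radius of the WCP interval by $1+\epsilon$ gives miscoverage at most $\alpha+O((\epsilon^2N)^{-1/3})$. A vanishing relative increase in width therefore restores coverage, which can tend to zero without it. The rate is sharp even for additive interference. When $\beta$ grows, valid bounded prediction sets exist up to $\beta\asymp\alpha\sqrt N$ and no further. The main tool is a dimension-free bound on the relative change of a low-degree polynomial under random resampling.

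## 1 Introduction

### 1.1 Motivation

A scheduler deciding whether to serve a device needs to know what the device would achieve if served. WCP answers such questions by calibrating on the units that did receive the treatment (Lei and Candès, 2021). When units interfere, treating the target would also have changed the calibration outcomes, and the coverage guarantee is lost.

Zecchin and Simeone (2026) give two remedies. Their interference-adjusted WCP (IA-WCP) assumes the worst about every calibration unit that the target can affect. It needs the network, and it returns the whole real line when the network is dense enough. Their IA-WCP+ avoids this by using a *stability margin*, a known bound on how far the intervention moves each calibration score. Such a margin amounts to prior knowledge of the strength of the spillovers.

In their wireless example, the margin is a known fraction of the observed outcome. This suggests the question studied here: **can a calibration score serve as its own stability margin, when neither the network nor the strength of interference is known?**

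The following example shows the difficulty and the reason for hope. Assign treatments by fair coins, use the zero predictor, and let
$$Y_i(1)=a+b\sum_{j\ne i}T_j .$$
If $K$ units are treated, every treated unit reports $a+b(K-1)$, while every control unit would have reported $a+bK$. The data do not determine $b$. For $a=0$ and $b>0$, WCP misses every control unit with probability tending to one. Any margin fixed in advance also fails once $b$ is large enough.

However, $K$ fluctuates on the scale $\sqrt N$. Whatever $a$ and $b$ are, the reported value is unlikely to be much smaller in magnitude than $|b|\sqrt N$. A small multiple of the observed score thus usually exceeds the unobserved spillover. We show that this remains true for arbitrary networks, unit-specific coefficients and interactions of higher order, and we determine the resulting loss of coverage.

### 1.2 Related Work

WCP is due to Tibshirani et al. (2019), and the closest work to ours is that of Zecchin and Simeone (2026). Barber et al. (2021) and Ndiaye (2022) also enlarge prediction sets by a stability parameter, which is taken as given.

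Our outcome model is the low-order interaction model of Cortez-Rodriguez et al. (2023), whose additive case is studied by Yu et al. (2022). These works, like that of Sävje et al. (2021) on unknown interference, estimate average effects. Their error bounds depend on the size of the outcomes or on the amount of interference.

Our analysis draws on the theory of polynomial threshold functions. Kane (2014) bounds the relative derivative of a polynomial in Gaussian variables, and uses a recursion over blocks to pass to the Boolean cube. Kabanets et al. (2017) show that random restrictions concentrate a polynomial around its mean. Both lose polylogarithmic factors on the cube. OpenAI (2026) proved the asymptotic conjecture of Gotsman and Linial (1994), which controls the *sign* of a polynomial without such factors. We use that theorem to control the *value* to any relative precision, with no logarithmic loss and no restriction on its range.

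The reduction from resampling to a random subcube follows Peres (2004) and Diakonikolas et al. (2014). Our telescoping over dyadic blocks adapts an idea of Bousquet et al. (2020).

### 1.3 Contributions

- We prove a finite-sample coverage bound for scaled WCP (S-WCP), a procedure that uses neither the network, nor a stability margin, nor the order $\beta$ (Theorem 1).
- We show that its rate $(\epsilon^2N)^{-1/3}$ is sharp (Theorem 2).
- We determine, up to constants, the largest order for which any procedure can return valid bounded sets (Theorem 3).
- We extend the guarantee to nonlinear outcome models and to the inductive setting (Propositions 1 and 2).

## 2 Setting

There are $N\ge2$ units with covariates $X=(X_1,\dots,X_N)$ and treatments $T\in\{0,1\}^N$. Unit $i$ has real potential outcomes $Y_i(0)$ and $Y_i(1)$, and we observe $Y_i(T_i)$. An unobserved variable $U$ collects all other randomness, including the network and the outcome noise.

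**Assumption 1 (Treatment assignment).** Given $(X,U)$, the treatments are independent, with $T_i\sim\mathrm{Bernoulli}(\pi_i)$. The propensities $\pi_i=\pi(X_i)$ are known and lie in $[\underline\pi,1-\underline\pi]$, where $\underline\pi>0$.

**Assumption 2 (Interference of order $\beta$).** For an integer $\beta\ge1$ and real coefficients $c_{i,S}$ determined by $(X,U)$,
$$Y_i(1)=\sum_{S\not\ni i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}T_j .\tag{1}$$

The case $\beta=1$ is additive interference, and $\beta=N-1$ is arbitrary interference. We impose no sparsity, moment, independence or exchangeability condition on the coefficients.

### 2.1 Problem Formulation

We use the transductive criterion of Zecchin and Simeone (2026). Let $I$ be an independent, uniformly chosen unit. The miscoverage of a prediction set $\Gamma_I$ is
$$\mathrm{err}(\Gamma)=\Pr[Y_I(1)\notin\Gamma_I\mid T_I=0]=\frac{\mathbb E\sum_i(1-T_i)\mathbf 1\{Y_i(1)\notin\Gamma_i\}}{\mathbb E\sum_i(1-\pi_i)}.\tag{2}$$
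The set $\Gamma_I-Y_I(0)$ misses the individual treatment effect $Y_I(1)-Y_I(0)$ with the same probability. Treated targets are handled symmetrically, with (1) imposed on $Y_i(0)$. The inductive setting is covered in Appendix E.

## 3 Transductive Scaled Weighted Conformal Prediction

### 3.1 Transductive S-WCP

Fix a predictor $\hat\mu$. Let $V_i(y)=|y-\hat\mu(X_i)|$, $V_i=V_i(Y_i(1))$ and $W_i=(1-\pi_i)/\pi_i$, and let $\mathcal I_1$ be the set of treated units. For $\alpha\in(0,1)$ and $\epsilon\ge0$, S-WCP returns
$$\Gamma_I^\epsilon=\{y:p^\epsilon_{I,y}>\alpha\},\qquad p^\epsilon_{I,y}=\frac{W_I+\sum_{j\in\mathcal I_1}W_j\mathbf 1\{(1+\epsilon)V_j\ge V_I(y)\}}{W_I+\sum_{j\in\mathcal I_1}W_j}.\tag{3}$$

This is the WCP interval with its radius multiplied by $1+\epsilon$. It is also IA-WCP+ with every unit declared affected and with margins $\epsilon V_j$. These margins generally violate the stability assumption of IA-WCP+, since a score may be zero while its spillover is large. A different argument is therefore needed.

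**Theorem 1.** There are constants $A_\beta\ge1$, with $A_1=12$ and $A_\beta\le C^\beta$ for an absolute constant $C$, such that under Assumptions 1 and 2, for every $\epsilon\in(0,1]$,
$$\mathrm{err}(\Gamma^\epsilon)\le\alpha+\frac{420}{\underline\pi^{3/2}}\left(\frac{A_\beta^2}{\epsilon^2N}\right)^{1/3}.\tag{4}$$

*Proof.* See Appendix A. ∎

For example, with $\epsilon=N^{-1/5}$, both the relative increase in width and the coverage loss are $O(N^{-1/5})$ for every fixed $\beta$. If $\beta$ is known and the last term of (4) is below $\alpha$, lowering the level by that term gives coverage at least $1-\alpha$.

The proof has two steps. Define the truncated relative squared distance
$$\sigma_\epsilon(a,b)=\min\left\{1,\frac{(a-b)^2}{\epsilon^2(a^2+b^2)}\right\},\qquad\sigma_\epsilon(0,0)=0 .$$
Hold $(X,U)$ fixed. Let $T^\delta$ be obtained from $T$ by redrawing each coordinate independently with probability $\delta$. The first step shows that stability, measured in relative terms, holds automatically.

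**Lemma 1 (Relative stability).** For every real polynomial $f$ of degree at most $\beta$ and all $\delta,\epsilon\in(0,1]$,
$$\mathbb E\,\sigma_\epsilon\big(f(T),f(T^\delta)\big)\le A_\beta\sqrt\delta/\epsilon .$$

The second step compares treated and control scores at all thresholds simultaneously. This is needed because the conformal threshold depends on the treatments and need not be stable itself. Put
$$F_0(t)=\sum_i(1-T_i)\mathbf 1\{V_i>t\},\qquad F_1(t)=\sum_iT_iW_i\mathbf 1\{V_i>t\},$$
and let $D=\sup_{t\ge0}\,[F_0((1+\epsilon)t)-F_1(t)]$.

**Lemma 2 (Uniform comparison).** Let $\epsilon\in(0,1]$ and $V_i=v_i(T)\ge0$, where $v_i$ does not depend on $T_i$. Suppose that, for some $s\ge1$, we have $\mathbb E\,\sigma_\epsilon(v_i(T),v_i(T^\delta))\le s\sqrt\delta$ for all $i$ and $\delta$. Then
$$\mathbb ED\le420\,\underline\pi^{-1/2}(Ns)^{2/3}.$$

### 3.2 Coverage Tightness

The exponent in (4) cannot be improved. Worst cases arise already when outcomes are linear in the number of treated peers in a group.

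**Theorem 2.** Fix $\alpha\in(0,1)$, $\pi\equiv1/2$ and $\hat\mu=0$, and let $\epsilon=\epsilon_N\to0$.

(a) If $\epsilon^2N\to\infty$, there are models of order one for which, for all large $N$,
$$\mathrm{err}(\Gamma^\epsilon)\ge\alpha+c\,\alpha^{2/3}(\epsilon^2N)^{-1/3},$$
where $c>0$ is an absolute constant.

(b) If $\epsilon^2N\to0$, there are models of order one for which $\mathrm{err}(\Gamma^\epsilon)\to1$.

*Proof.* See Appendix B. ∎

### 3.3 Interference of Growing Order

We next consider all procedures, including randomized ones. Call a procedure *bounded* if it almost surely returns a bounded set.

**Theorem 3.** (a) There is a finite $R=R(N,\beta)$ such that, under Assumptions 1 and 2, the set $\Gamma_I=\{y:V_I(y)\le R\max_{j\in\mathcal I_1}V_j\}$, with $\max\emptyset=0$, satisfies
$$\mathrm{err}(\Gamma)\le34\,\underline\pi^{-3/2}\beta/\sqrt N .$$

(b) Let $\pi\equiv1/2$. For every bounded procedure, even one that knows the network, the supremum of $\mathrm{err}(\Gamma)$ over models of order $\beta$ is at least $\frac18\min\{1,\beta/\sqrt N\}$.

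*Proof.* See Appendix C. ∎

For fair coins and $\alpha<1/8$, valid bounded sets therefore exist if $\beta\le\alpha\sqrt N/100$, and they do not exist if $\beta>8\alpha\sqrt N$. Part (a) is an existence result, as our factor $R$ is very large.

## 4 Nonlinear Outcome Models

Lemma 2 applies beyond polynomials. In the next statement, "polynomial" means an expression of the form (1), and all functions may depend on $i$ and $(X,U)$.

**Proposition 1.** Under Assumption 1, the bound (4) holds in the following two cases.

(a) Each residual $Y_i(1)-\hat\mu(X_i)$ is a formula in at most $r$ polynomials, counted with repetition. The formula may use products, quotients with nonvanishing denominators, maxima and minima. Here $A_\beta$ is replaced by $3r^2A_\beta$.

(b) Each $Y_i(1)$ is a monotone function of a polynomial, and all scores are clipped to $[a,b]$, where $b\ge2a>0$. Here $A_\beta$ is replaced by $24\beta\log(b/a)$.

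*Proof.* See Appendix D. ∎

These cases include both outcome models in the experiments of Zecchin and Simeone (2026). Their capped throughput model falls under (a), with $\beta=1$ and $r=3$. Their sigmoid peer-effect model falls under (b), with a bound that does not depend on the steepness of the sigmoid.

## 5 Conclusion

Under interference of fixed order, random assignment makes each calibration score an approximate stability margin for itself. Scaling WCP by $1+\epsilon$ then has worst-case coverage loss of order $(\epsilon^2N)^{-1/3}$, over all networks and all spillover strengths. Bounded prediction sets remain possible until the order reaches the scale $\alpha\sqrt N$.

We have not optimized the constants, and those in (4) are too large to give a useful level correction at moderate $N$. We also do not know whether Lemma 1 holds with $A_\beta=O(\beta)$. If it does, S-WCP without clipping is asymptotically valid, for suitable $\epsilon\to0$, throughout the range $\beta=o(\sqrt N)$.

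## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11.

Diakonikolas, I., Raghavendra, P., Servedio, R. A., and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM Journal on Computing*, 43.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51.

Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica*, 14.

Kabanets, V., Kane, D. M., and Lu, Z. (2017). A polynomial restriction lemma with applications. *STOC*.

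Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 83.

Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Sävje, F., Aronow, P. M., and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Yu, C. L., Airoldi, E. M., Borgs, C., and Chayes, J. T. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS*, 119.

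Zecchin, M. and Simeone, O. (2026). Conformal individual treatment effect estimation under networked interference. arXiv:2609.15254.

## Appendix A Proof of Transductive S-WCP Validity

Sections A.1–A.3 are conditional on $(X,U)$.

### A.1 Preliminaries

We use three known results, in which $z$ is uniform on $\{\pm1\}^m$.

- **(F1)** (OpenAI, 2026.) If $P$ has degree at most $d$, the expected number of coordinates whose flip changes $\mathbf 1\{P(z)\ge0\}$ is at most $8d\sqrt m$. Negating $P$ gives the same bound for $\mathbf 1\{P(z)>0\}$.
- **(F2)** (Bonami's lemma; O'Donnell, 2014, Chapter 9.) If $P$ has degree at most $d$, then $\mathbb EP^4\le9^d(\mathbb EP^2)^2$. By the Paley–Zygmund inequality, $\Pr[P^2\ge\frac12\mathbb EP^2]\ge1/(4\cdot9^d)$.
- **(F3)** (Erdős, 1945.) If $|b_1|,\dots,|b_m|\ge b>0$, then $\sum_lb_lz_l$ lies in a given half-open interval of length $2b$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le(m+1)^{-1/2}$.

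The recent result (F1) is not needed for Theorem 1 with $\beta=1$, for Theorem 2, or for Theorem 3(b).

**Logarithmic distance.** Let $\ell(a,b)=|\log(a/b)|$ if $ab>0$, let $\ell(0,0)=0$, and let $\ell(a,b)=\infty$ otherwise. For $ab>0$, the ratio $(a-b)^2/(a^2+b^2)$ equals $1-1/\cosh\ell$, which lies between $\frac13\min\{1,\ell^2\}$ and $\ell^2$. For $\ell=\infty$, the ratio is at least one. Hence
$$\tfrac13\min\{1,\ell^2/\epsilon^2\}\le\sigma_\epsilon\le\min\{1,\ell^2/\epsilon^2\}.\tag{5}$$
Also, $\sigma_\epsilon(|a|,|b|)\le\sigma_\epsilon(a,b)$.

**A random subcube.** Suppose $m\delta\le1$. Take independent copies $T^+,T^-$ of $T$. Give each unit $j$ an independent label $\theta_j$, equal to each of $1,\dots,m$ with probability $\delta$ and to $0$ otherwise. For $z\in\{\pm1\}^m$, set $z_0=+1$ and define $T(z)$ by
$$T(z)_j=\begin{cases}T_j^+,&z_{\theta_j}=+1,\\T_j^-,&z_{\theta_j}=-1.\end{cases}$$
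Each coordinate is affine in $z$, so this substitution does not increase degrees. If $z,z'$ differ in $k$ places, then $(T(z),T(z'))$ has the law of $(T,T^{k\delta})$.

Take $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$, flip a uniformly chosen coordinate of a uniform $z$, and apply (F1). For $P$ of degree at most $d$, this gives
$$\Pr\big[\mathbf 1\{P(T)>0\}\ne\mathbf 1\{P(T^\delta)>0\}\big]\le8d/\sqrt m\le12d\sqrt\delta .\tag{6}$$

### A.2 Relative stability

We prove Lemma 1. Write $a_\epsilon(\delta)=\mathbb E\,\sigma_\epsilon(f(T),f(T^\delta))$. On the random subcube, let $g(z)=f(T(z))$ and $s_l(z)=\sigma_\epsilon(g(z),g(z^l))$, where $z^l$ is $z$ with coordinate $l$ flipped. Let $\mathbb E_z$ denote expectation over independent uniform points $z,z'$, with $g$ fixed. Then
$$a_\epsilon(\delta)=\mathbb E\Big[\frac1m\sum_{l=1}^m\mathbb E_zs_l\Big].$$

**The case $\beta=1$.** Take $m=\lfloor1/\delta\rfloor$. After relabeling, $g(z)=b_0+\sum_lb_lz_l$ with $|b_1|\ge\dots\ge|b_m|$. If $b_l=0$, then $s_l=0$. Otherwise put $R_l=g(z)-b_lz_l$, so that $s_l\le2b_l^2/(\epsilon^2(R_l^2+b_l^2))$.

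Applying (F3) to the first $l-1$ coordinates gives $\Pr_z[|R_l|<x|b_l|]\le(x+1)/\sqrt l$. Therefore
$$\mathbb E_zs_l=\int_0^1\Pr\nolimits_z[s_l>u]\,du\le\frac1{\sqrt l}\int_0^1\Big(\frac{\sqrt{2/u}}\epsilon+1\Big)du\le\frac4{\epsilon\sqrt l}.$$
Averaging over $l$ yields $a_\epsilon(\delta)\le8/(\epsilon\sqrt m)\le12\sqrt\delta/\epsilon$.

**General $\beta$.** Relative changes are easy to bound where $|g|$ is not small. We transfer that bound to the whole subcube by showing that the relative changes are themselves stable. Let $\kappa=9^\beta$, and let $m$ be any positive integer with $m\delta\le1$.

*Step 1: an inequality for fixed $g$.* We claim that, with $K=2^{12}\beta\kappa^3$,
$$\frac1m\sum_l\mathbb E_zs_l\le\frac K{m\epsilon^2}\,\mathbb E_z\sigma_1(g(z),g(z'))+\frac{4\kappa}m\sum_l\mathbb E_z|s_l(z)-s_l(z')|.\tag{7}$$
This is trivial for constant $g$. Otherwise rescale so that $\mathbb E_zg^2=1$, and let $v\in(0,1]$ be the variance of $g$.

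By (F2) on the $2m$-dimensional cube, $(g(z)-g(z'))^2\ge v$ with probability at least $1/(4\kappa)$. By Markov's inequality, $g(z)^2+g(z')^2>16\kappa$ with probability at most $1/(8\kappa)$. Thus $\sigma_1(g(z),g(z'))\ge v/(16\kappa)$ with probability at least $1/(8\kappa)$, and
$$v\le128\kappa^2\,\mathbb E_z\sigma_1(g(z),g(z')).\tag{8}$$

Again by (F2), the set $\mathcal B=\{z:g(z)^2\ge1/2\}$ has probability at least $1/(4\kappa)$. Hence
$$\frac{\mathbb E_zs_l}{4\kappa}\le\mathbb E_z[\mathbf 1_{\mathcal B}(z)s_l(z')]\le\frac2{\epsilon^2}\mathbb E_z(g(z)-g(z^l))^2+\mathbb E_z|s_l(z)-s_l(z')|.$$
The Fourier expansion gives $\sum_l\mathbb E_z(g(z)-g(z^l))^2=4\sum_S|S|\hat g(S)^2\le4\beta v$. Summing over $l$ and using (8) proves (7).

*Step 2: stability of $s_l$.* Fix $z,z'$ and $l$. Condition on the block $B=\{j:\theta_j=l\}$ and on $T^+_B,T^-_B$. Let $f_\pm$ be the polynomials in the coordinates outside $B$ obtained by substituting $T_B^\pm$ into $f$. Then $s_l(z)$ is the function $\sigma_\epsilon(f_+,f_-)$ evaluated at $T(z)_{B^c}$. For $u\in(0,1)$,
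$$\{\sigma_\epsilon(f_+,f_-)>u\}=\{(f_+-f_-)^2-u\epsilon^2(f_+^2+f_-^2)>0\},$$
which is a threshold set of degree at most $2\beta$.

Conditionally, $T(z')_{B^c}$ is a resampling of $T(z)_{B^c}$ at rate at most $(m-1)\delta/(1-\delta)\le m\delta$. (For $m=1$ the rate is zero.) Applying (6) and integrating over $u$ gives
$$\mathbb E|s_l(z)-s_l(z')|\le24\beta\sqrt{m\delta}.$$

*Step 3: recursion.* Let $A=\sup_{0<\delta\le1}a_1(\delta)/\sqrt\delta$. This is finite because $a_1(\delta)\le N\delta$. Since $z,z'$ differ in at most $m$ places, $\mathbb E\,\sigma_1(g(z),g(z'))\le A\sqrt{m\delta}$. Taking expectations in (7) therefore gives
$$a_\epsilon(\delta)\le\Big(\frac{KA}{m\epsilon^2}+96\beta\kappa\Big)\sqrt{m\delta}.\tag{9}$$
This also holds when $m\delta>1$, because $a_\epsilon\le1$.

With $\epsilon=1$ and $m=4K^2$, (9) gives $A\le A/2+192\beta\kappa K$. Hence $A\le384\beta\kappa K$. Now take $m=\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$ in (9). The lemma follows with $A_\beta=\sqrt2\,\beta\kappa(384K^2+96)\le C^\beta$. ∎

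### A.3 Uniform comparison

We prove Lemma 2. Put $\xi_i=1-T_i-T_iW_i$. These variables are independent and centered, with $\mathbb E\xi_i^2\le1/\underline\pi$ and $\mathbb E|\xi_i|\le2$.

*Step 1: deterministic coefficients.* Let $\nu_i$ be fixed signed measures on $\mathbb R$ with total variations $c_i$. Then
$$\mathbb E\sup_\tau\Big|\sum_i\xi_i\,\nu_i((\tau,\infty))\Big|\le2\Big(\sum_ic_i^2/\underline\pi\Big)^{1/2}.\tag{10}$$
To see this, write $\nu_i((\tau,\infty))=c_i\mathbb E[\omega_i\mathbf 1\{\tau_i>\tau\}]$, for independent pairs $(\tau_i,\omega_i)\in\mathbb R\times\{\pm1\}$ that are also independent of $T$. Jensen's inequality moves this expectation outside the supremum. Given the pairs, we have a maximum of partial sums of independent centered variables, and Doob's $L^2$ inequality gives (10).

*Step 2: smoothing the threshold.* Let $h=\frac13\log(1+\epsilon)\ge\epsilon/5$ and $\gamma(a,b)=\min\{1,\ell(a,b)/h\}$. By (5), $\gamma^2\le75\sigma_\epsilon$.

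For $b>0$, let $\nu_b$ be the uniform distribution on $[\log b-2h,\log b-h]$, and let $\nu_0=0$. Write $\phi_\tau(b)=\nu_b((\tau,\infty))$. The measure $\nu_a-\nu_b$ has total variation at most $2\gamma(a,b)$. Moreover, for all $a,b\ge0$,
$$\mathbf 1\{a>(1+\epsilon)e^\tau\}-\gamma(a,b)^2\le\phi_\tau(b)\le\mathbf 1\{a>e^\tau\}+\gamma(a,b)^2.\tag{11}$$
This is trivial if $\gamma=1$. If $\gamma<1$, then $\ell(a,b)<h$. In that case $a>e^{\tau+3h}$ forces $\phi_\tau(b)=1$, and $a\le e^\tau$ forces $\phi_\tau(b)=0$.

*Step 3: nested blocks.* Take an independent copy $T'$ of $T$, and give the units independent uniform labels in $[0,1)$. A block of level $k$ consists of the units whose labels fall in one dyadic interval of length $2^{-k}$. Let $V_i^k$ be the value of $v_i$ after $T$ is replaced by $T'$ on the level-$k$ block containing $i$.

Given the label of $i$, each other unit lies in that block independently with probability $2^{-k}$. For $k\ge1$, the same holds for the sibling block. Hence $(V_i,V_i^k)$ and, for $k\ge1$, $(V_i^k,V_i^{k-1})$ have the law of $(v_i(T),v_i(T^\delta))$ with $\delta=2^{-k}$. For either pair,
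$$\mathbb E\gamma^2\le75s\,2^{-k/2}.\tag{12}$$

The supremum defining $D$ may be restricted to $t>0$, by right-continuity. By (11), for any integer $J\ge0$,
$$D\le\sup_\tau\Big|\sum_i\xi_i\phi_\tau(V_i^J)\Big|+\sum_i|\xi_i|\,\gamma(V_i,V_i^J)^2.$$
Since $\gamma(V_i,V_i^J)$ is independent of $T_i$, the last sum has expectation at most $150Ns\,2^{-J/2}$.

*Step 4: telescoping.* Write
$$\phi_\tau(V_i^J)=\phi_\tau(V_i^0)+\sum_{k=1}^J\big[\phi_\tau(V_i^k)-\phi_\tau(V_i^{k-1})\big].$$
The scores $V_i^0=v_i(T')$ are independent of $T$. By (10), they contribute at most $2(N/\underline\pi)^{1/2}$ to the expected supremum.

Now fix a block $B$ of level $k\ge1$. Given the labels, $T'$ and $T_{B^c}$, the values $V_i^k$ and $V_i^{k-1}$ are fixed for all $i\in B$. By (10), this block contributes at most
$$4\underline\pi^{-1/2}\,\mathbb E\Big(\sum_{i\in B}\gamma(V_i^k,V_i^{k-1})^2\Big)^{1/2}.$$
By Cauchy–Schwarz and (12), the $2^k$ blocks together contribute at most
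$$4\underline\pi^{-1/2}\big(2^k\cdot75Ns\,2^{-k/2}\big)^{1/2}\le35(Ns/\underline\pi)^{1/2}2^{k/4}.$$
Summing over the levels $0,\dots,J$ gives
$$\mathbb ED\le221(Ns/\underline\pi)^{1/2}2^{J/4}+150Ns\,2^{-J/2}.$$
Choosing $J$ with $(Ns)^{2/3}\le2^J<2(Ns)^{2/3}$ proves the lemma. ∎

### A.4 Coverage of S-WCP

Let $\Sigma=\sum_jT_jW_j$ and $q=\min\{t\ge0:F_1(t)\le\alpha\Sigma\}$. We first check that a control unit $i$ with $V_i\le(1+\epsilon)q$ is covered. If $q=0$, its $p$-value is one. If $q>0$, the treated units with $V_j\ge q$ have total weight above $\alpha\Sigma$, so its $p$-value exceeds $\alpha$.

The number of missed control units is therefore at most
$$F_0((1+\epsilon)q)\le F_1(q)+D\le\alpha\Sigma+D .$$
Since $\mathbb E\Sigma=\mathbb E\sum_i(1-\pi_i)\ge\underline\pi N$, equation (2) gives
$$\mathrm{err}(\Gamma^\epsilon)\le\alpha+\mathbb ED/(\underline\pi N).\tag{13}$$

Given $(X,U)$, each $V_i$ is the absolute value of a polynomial of degree at most $\beta$ that does not involve $T_i$. By Lemma 1, we may apply Lemma 2 with $s=A_\beta/\epsilon$. Substituting into (13) proves Theorem 1. ∎

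## Appendix B Coverage Tightness of S-WCP

We prove Theorem 2, starting with part (a).

**The model.** Let $\eta>0$ be an absolute constant, chosen below. Set $G=\lceil(\alpha\epsilon^2N/\eta^2)^{1/3}\rceil$, and let $m$ be an even integer closest to $\alpha N/(G-7/8)$. Then $G\to\infty$, $G=o(N^{1/3})$ and $m/N^{2/3}\to\infty$. Also,
$$Gm=\alpha N+\tfrac78m+O(G),\qquad\lambda:=G/\sqrt m\sim\epsilon/\eta .\tag{14}$$
In particular, $Gm\le N$ for large $N$.

Form $G$ disjoint groups of $m$ units. For a unit in a group, let $Y_i(1)$ be its number of treated peers plus $1-m/2$. Let $Y_i(1)=0$ for all other units, and let $Y_i(0)=0$ throughout. If the groups are defined by the ranks of i.i.d. continuous covariates, this model also meets Assumptions 1–5 of Zecchin and Simeone (2026).

Let $Z_g$ be the number of treated units in group $g$, minus $m/2$. Treated members have score $|Z_g|$, and control members have score $|Z_g+1|$. Call group $g$ *safe* if
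$$|Z_g+1|\le(1+\epsilon)\min_{g'}|Z_{g'}|,$$
and let $S$ be the number of safe groups.

**Safe groups are few.** Let $Q=\min_{g\ge2}|Z_g|$, which is independent of $Z_1$. There is an absolute $c_0>0$ such that $\Pr[|Z_1|\ge x]\le e^{-c_0x/\sqrt m}$ for all $x>0$. For $x\le\sqrt m$, this holds because $(-x,x)$ contains at least $x$ integers, each of probability at least $c_0/\sqrt m$ by Stirling's formula. For $x>\sqrt m$, it follows from Hoeffding's inequality. Hence $\Pr[Q\ge x]\le e^{-c_0\lambda x/2}$, so that $\mathbb EQ\le C_0/\lambda$ and $\mathbb EQ^2\le C_0/\lambda^2$ for an absolute $C_0$.

If group 1 is safe, then $|Z_1+1|\le(1+\epsilon)\min\{|Z_1|,Q\}$. One of the following must then hold:
$$-Q<Z_1<0,\qquad Q\le-Z_1\le(1+\epsilon)Q+1,\qquad1/\epsilon\le Z_1\le2Q .$$
The first event has probability at most $1/(2G)$, by exchangeability of the groups and symmetry of $Z_1$. Given $Q$, the other two events involve at most $\epsilon Q+2$ and $4\epsilon Q^2$ integers, respectively. Each integer has probability at most $m^{-1/2}$. Thus
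$$\mathbb ES\le\tfrac12+\lambda\big(2+\epsilon\,\mathbb EQ+4\epsilon\,\mathbb EQ^2\big)\le\tfrac12+4C_0\eta+o(1).$$
Choose $\eta=1/(20C_0)$. Then $\mathbb ES\le3/4$ for large $N$.

**Control units in unsafe groups are missed.** Let $\mathcal E$ be the event that every $|Z_g|$, the sum $|\sum_gZ_g|$ and the deviation $\big||\mathcal I_1|-N/2\big|$ are at most $N^{0.6}$. Hoeffding's inequality gives $\Pr[\mathcal E^c]=o(1/N)$. Note that $N^{0.6}=o(m)$.

All weights equal one. For a control unit in an unsafe group, the numerator in (3) counts no ungrouped calibration unit and no treated member of a group minimizing $|Z_g|$. On $\mathcal E$, by (14), the numerator is at most
$$1+\frac{(G-1)m}2+2N^{0.6}=\frac{\alpha N}2-\frac m{16}+o(m)\le\alpha(1+|\mathcal I_1|).$$
Every such unit is therefore missed.

On $\mathcal E$, there are at least $Gm/2-N^{0.6}-S(m/2+N^{0.6})$ of these units. The expected number of missed control units is thus at least
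$$\frac{Gm}2-\frac{3m}8-o(m)=\frac{\alpha N}2+\frac m{16}-o(m).$$
Divide by $N/2$ and use $m/N\sim(\alpha\eta)^{2/3}(\epsilon^2N)^{-1/3}$. This proves (a).

**Part (b).** Choose $M$ with $M/\sqrt N\to\infty$ and $\epsilon M\to0$. Let $Y_i(1)=\sum_{j\ne i}T_j+1-N/2+M$, and put $Z=|\mathcal I_1|-N/2+M$. With probability tending to one, $0<Z<2M$ and $|\mathcal I_1|\ge1/\alpha$. On this event every treated score equals $Z$. Every control score equals $Z+1$, which exceeds $(1+\epsilon)Z$ for large $N$. Each control unit then has $p$-value $1/(1+|\mathcal I_1|)\le\alpha$. ∎

## Appendix C Proof of Theorem 3

### C.1 Existence of bounded sets

The following lemma turns very large ratios into sign changes.

**Lemma 3.** For all $N$ and $d$, there is a finite $H$ with the following property. For every polynomial $P$ of degree at most $d$ on $\{0,1\}^N$, there is a random, nowhere vanishing polynomial $\tilde P$ of degree at most $d$ such that
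$$\Pr[\tilde P(x)\tilde P(y)<0]=\tfrac12\quad\text{whenever }|P(y)|>H|P(x)|.$$

*Proof.* Let $\mathbf e(x)\in\{0,1\}^M$ list the multilinear monomials of degree at most $d$, evaluated at $x$. These vectors are nonzero and span $\mathbb R^M$. Scan the cube in nondecreasing order of $|P|$. Keep each point whose vector is independent of those already kept, and call the kept points $x_1,\dots,x_M$.

Write $\mathbf e(x)=\sum_kq_k(x)\mathbf e(x_k)$. Each $q_k$ is linear in $\mathbf e(x)$, so it has degree at most $d$. Cramer's rule gives $|q_k(x)|\le M!$.

Let $k(x)$ be the largest index with $q_k(x)\ne0$. The point $x_{k(x)}$ was scanned no later than $x$, and $P(x)=\sum_{k\le k(x)}q_k(x)P(x_k)$. With $H=M\cdot M!$, it follows that
$$|P(x_{k(x)})|\le|P(x)|\le H|P(x_{k(x)})|.$$
Thus $|P(y)|>H|P(x)|$ implies $k(y)\ne k(x)$.

Set $\tilde P=\sum_k\omega_k\Lambda^kq_k$, with independent uniform signs $\omega_k$. For large enough $\Lambda$, the sign of $\tilde P(x)$ is that of $\omega_{k(x)}q_{k(x)}(x)$ at every $x$. The claim follows. ∎

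Take $d=2\beta+1\le3\beta$ and $R=\sqrt{NH}$. Given $(X,U)$, the function $P(T)=\sum_jT_jV_j^2$ is a polynomial of degree at most $d$. Write $T^{i\to t}$ for $T$ with coordinate $i$ set to $t$. Recall that $V_i$ does not depend on $T_i$. If control unit $i$ is missed, then
$$P(T^{i\to1})\ge V_i^2>NH\max_{j\in\mathcal I_1}V_j^2\ge H\,P(T^{i\to0}).$$
Call $i$ *pivotal* if changing $T_i$ changes the sign of $\tilde P(T)$. By Lemma 3, the expected number of missed control units is at most twice the expected number of pivotal units.

Generate each $T_i$ as a fair coin with probability $2\underline\pi$, and otherwise from the Bernoulli law that gives overall mean $\pi_i$. Whether $i$ is pivotal is independent of whether its coin is fair. Condition on $\tilde P$, on the set of fair coins and on all other coins, and apply (F1). Jensen's inequality then gives
$$2\underline\pi\,\mathbb E[\#\text{pivotal units}]\le8d\sqrt{2\underline\pi N}.$$
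By (2), $\mathrm{err}(\Gamma)\le48\beta\sqrt{N/(2\underline\pi)}\,/(\underline\pi N)$, which proves part (a).

### C.2 Impossibility

Given $T_I=0$, the number $K$ of treated units is $\mathrm{Binomial}(N-1,1/2)$. It is even with probability $1/2$. By Chebyshev's inequality, it is within $\sqrt N$ of its mean with probability at least $3/4$. Hence a set of at most $2\sqrt N$ even values carries probability at least $1/4$. Keeping the most likely of these gives a set $\mathcal K$ of at most $\beta$ even values with
$$\Pr[K\in\mathcal K\mid T_I=0]\ge\tfrac18\min\{1,\beta/\sqrt N\}.$$

On the complete network, take $Y_i(0)=0$ and
$$Y_i(1)=\Lambda\prod_{k\in\mathcal K}\Big(1+\sum_{j\ne i}T_j-k\Big).$$
When $K\in\mathcal K$, all observed outcomes are zero, so the law of the output does not depend on $\Lambda$. For the target, every factor is an odd integer, so $|Y_I(1)|\ge\Lambda$. As $\Lambda\to\infty$, the probability that a bounded procedure covers on this event tends to zero. This proves part (b). ∎

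## Appendix D Proof of Proposition 1

Inequality (13) holds for any nonnegative score. It therefore suffices to verify the hypothesis of Lemma 2.

**(a)** If $\circ$ is a product, quotient, maximum or minimum, then
$$\ell(a\circ b,\,a'\circ b')\le\ell(a,a')+\ell(b,b').$$
This is immediate for products and quotients. For maxima and minima, note that $\ell(a,a')\le x$ is equivalent to $ae^{-x\,\mathrm{sgn}\,a}\le a'\le ae^{x\,\mathrm{sgn}\,a}$, and that both bounds are increasing in $a$.

By (5) and Cauchy–Schwarz, $\sigma_\epsilon$ of the score is at most $3r$ times the sum of $\sigma_\epsilon$ over the polynomials in the formula. Lemma 1 then gives $s=3r^2A_\beta/\epsilon$.

**(b)** For $t\in(a,b)$, the set $\{v_i>t\}$ is a union of two threshold sets of degree at most $\beta$. By (6), resampling at rate $\delta$ changes its indicator with probability at most $24\beta\sqrt\delta$. Integrating over $\log t$ gives
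$$\mathbb E\,\ell(v_i(T),v_i(T^\delta))\le24\beta\sqrt\delta\,\log(b/a).$$
Since $\sigma_\epsilon\le\ell/\epsilon$ by (5), we may take $s=24\beta\log(b/a)/\epsilon$. ∎

## Appendix E Inductive Scaled Weighted Conformal Prediction

Suppose now that the uniformly chosen unit $I$ is absent while the other $N-1$ units are observed. For exchangeable units, this is the problem of predicting for a new arrival. We assume that an absent unit affects the others as a control unit would. The observed outcomes are then generated with $T_I$ set to zero.

**Proposition 2.** In this setting, under Assumptions 1 and 2, use the weights $W_j=1/\pi_j$ in (3). Then $\Pr[Y_I(1)\notin\Gamma_I^\epsilon]$ is at most the right-hand side of (4).

*Proof.* Given $(X,U)$, setting $T_i=0$ is equivalent to conditioning on $T_i=0$. The miscoverage therefore equals
$$\frac1N\,\mathbb E\sum_i\frac{1-T_i}{1-\pi_i}\,\mathbf 1\{Y_i(1)\notin\Gamma_i^\epsilon\},$$
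computed in the network of all $N$ units.

In Appendices A.3 and A.4, divide $\xi_i$ and the $i$th terms of $F_0$, $F_1$ and $\Sigma$ by $1-\pi_i$. We then have $\mathbb E\Sigma=N$, $\mathbb E|\xi_i|=2$ and $\mathbb E\xi_i^2\le2/\underline\pi$. The bound on $\mathbb ED$ grows by at most a factor $\sqrt2$, and the miscoverage is at most $\alpha+\mathbb ED/N$. The result follows because $\sqrt2\le1/\underline\pi$. ∎

Some condition on the effect of mere presence is necessary. On the complete network, let $Y_i(1)=\Lambda(n_i-N+2)$, where $n_i$ is the number of neighbors present. All observed treated outcomes are zero, while the new unit has outcome $\Lambda$. No bounded procedure can then be valid for all $\Lambda$.
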